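# How Much Faster Is the Coordinate-wise Power Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method of Lei, Zhong and Dhillon updates only the coordinates with the largest residuals. We ask how much faster than the power method it is on a given matrix, and how much any selection rule could gain. We answer in the regime where the second eigenvalue approaches the first. For every generic positive semidefinite matrix, we determine the best speedup of single-coordinate updates to within a factor $11/12$, in terms of a weighted $\ell_1$ distance from the second eigenvector to the span of the first. For large low-rank matrices with random eigenvectors, the best speedup is exactly $\pi$. The greedy rule always obtains a quarter of the best speedup, and this fraction is sharp: on an open set of starting points, it can need twice as many updates as the power method. For linear systems, our construction shows that the Gauss–Southwell rule can be twice as slow as uniformly random selection, which is the largest possible factor.

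## 1 Introduction

The power method (PM) is slow when the two leading eigenvalues are close. Lei, Zhong and Dhillon [1] proposed to save work by applying the power update only to the $k$ coordinates that it would change most. Their coordinate-wise power method (CPM) ran about 2 to 8 times faster than PM on real graphs. On synthetic matrices the gain was a small factor independent of the dimension, and some coordinates were updated far more often than others.

The available theory does not predict these numbers. The guarantee in [1] assumes that the unselected coordinates carry a fraction of the residual no larger than the spectral gap. The analyses of greedy coordinate methods in [2, 3, 4] bound the rate from one side only. This leaves two questions.

*What is the most that selection can gain?* Scale $A$ so that $\lambda_1=1$, and let $v_1,v_2$ be its leading unit eigenvectors. Define
$$S_*=\frac{2n}{\ell_*^2},\qquad \ell_*=\min_{\xi\in\mathbb R}\sum_j\sqrt{1+a_{jj}}\;|v_{2,j}+\xi v_{1,j}|. \tag{1}$$
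We show that as $\lambda_2\to1$, no single-coordinate rule has speedup above $S_*$ on a generic matrix, even if it knows the eigenvectors. An explicit periodic rule comes arbitrarily close to $\frac{11}{12}S_*$ or does better, for every positive semidefinite matrix. It approaches $S_*$ when the off-diagonal part of each row is small.

*Does the greedy rule always gain?* It does not. We confine its speedup, for every $k$, to an explicit interval whose endpoints differ by a factor of at most four. Both endpoints are sharp. At the lower one, CPM is twice as slow as PM and four times as slow as a cyclic order.

*Relation to earlier work.* The lower endpoint comes from the $\ell_1$ argument of Nutini et al. [2]. Our contributions are the upper bounds, the rule that meets them, and the example showing that the constant in that argument is attained over an infinite run.

The guarantees in [2, 3] favor greedy over random selection. Stich, Raj and Jaggi [5] gave a quadratic on which the advantage is at most a constant factor. Avrachenkov, Gregoris and Litvak [6] note that their bound beats power iteration when the selected coordinate holds more than a $2/n$ share of the squared residual, and they observe this on Markov chains. In our example, which has entries of both signs, the share stays below $(1+\varepsilon)/n$ forever.

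*Extensions.* The example transfers to linear systems, where it makes greedy selection strictly slower than random selection.

Section 2 defines the speedup and the periodic rule. Section 3 derives the energy identity behind the analysis. Section 4 states the bounds, Section 5 presents the slow example, and Section 6 treats linear systems. Proofs are in the appendix.

## 2 The Speedup of a Selection Rule

Let $A\in\mathbb R^{n\times n}$ be symmetric, with
$$\lambda_1=1,\qquad \lambda_2=1-\gamma,\qquad |\lambda_i|\le1-\Delta\quad(i\ge3),\qquad 0<\gamma<\Delta\le1 .$$
Let $\tau$ be the smallest eigenvalue of any $k\times k$ principal submatrix. We assume $\tau\ge0$. This covers positive semidefinite matrices and, when $k=1$, all matrices with nonnegative diagonal.

From a unit vector $x$, one iteration chooses a set $\Omega$ of $k$ coordinates and computes
$$c=\frac{Ax}{x^TAx}-x,\qquad d=c_\Omega,\qquad x'=\frac{x+d}{\|x+d\|}, \tag{2}$$
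where $c_\Omega$ is $c$ with the other coordinates set to zero. A *selection rule* may choose $\Omega$ in any way. CPM is the greedy rule, which takes $k$ largest $|c_j|$.

Let $\theta^{(t)}$ be the angle between $x^{(t)}$ and $v_1$. As in [1], we charge $k$ updates for (2) and $n$ for a PM iteration. The lower and upper *speedups* $S_-,S_+$ of a run are the $\liminf$ and $\limsup$, as $t\to\infty$, of
$$\frac n{kt}\cdot\frac{\log(1/\tan\theta^{(t)})}{\log(\lambda_1/\lambda_2)} .$$

Write $x=\langle x,v_1\rangle v_1+\alpha v_2+u$ with $u\perp v_1,v_2$. Call $x$ *$\delta$-aligned* if $\alpha\neq0$ and $\|u\|\le\delta|\alpha|$. Upper bounds need some condition of this kind, since even PM beats its nominal rate when $\alpha=0$. Our $\delta$ never depends on $\gamma$. "Near $v_1$" means in a sufficiently small neighborhood, which may depend on $A$.

A *family* consists of matrices $A_\gamma$, $\gamma\to0$, with $n,k,\Delta$ fixed and with $A_\gamma,v_1,v_2$ converging. Quantities attached to a family refer to the limit $A_0$. The family is *generic* if, in the limit, $v_1$ has no zero entry and $[v_1\ v_2]$ has no zero $2\times2$ minor.

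### 2.1 The Clock Rule

Put $b_j=\sqrt{1+a_{jj}}$ and $|w|_*=\sum_jb_j|w_j|$. Let $w=v_2+\xi v_1$ attain the minimum in (1). The following rule visits each coordinate at regular intervals. It resembles the square-root rule for broadcast cycles [7]. Because it uses $w$, it serves as a benchmark for what selection can achieve.

---
**Algorithm 1** Clock rule ($k=1$)

1. **Input:** $w$ and a large integer $N$.
2. Set $N_j=\lfloor Nb_j|w_j|\rfloor+1$. Draw independent phases $\zeta_j$ uniformly from $(0,1)$.
3. Give coordinate $j$ the times $(i+\zeta_j)/N_j$ for $0\le i<N_j$.
4. Apply (2) to the coordinates in order of time, and repeat this sequence forever.
---

## 3 Optimization Interpretation

Let $H=I-A$. The *energy* of a unit vector is
$$E=x^THx=\gamma\alpha^2+F,\qquad F=u^THu .$$
It lies between $\gamma\sin^2\theta$ and $2\sin^2\theta$. For $k$-sparse $d$, write $\|d\|_A^2=\|d\|^2+d^TAd$, which is at least $(1+\tau)\|d\|^2$.

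With $\rho=x^TAx=1-E$, we have $\rho c=(A-\rho I)x=Ex-Hx$. Expanding $(x+d)^T(A-\rho I)(x+d)$ gives, for every rule,
$$E-E'=\frac{\rho\|d\|^2+d^TAd}{\|x+d\|^2}=(1+O(\theta))\|d\|_A^2 . \tag{3}$$
Thus a run that starts near $v_1$ stays near it. If it does not converge to $v_1$, its speedup is zero.

The following informal picture guides the proofs. Take $k=1$ and zero diagonal, and suppose $\alpha>0$ falls by $p$ per step on average. Then the mean of $\|d\|^2$ is about $2\gamma\alpha p$. Adding multiples of $v_1$ is harmless, so the motion needs an average step of at least $\ell_*p$. This gives $p\le2\gamma\alpha/\ell_*^2$. On the other hand, the largest residual is at least $\gamma\alpha/\ell_*$, so the greedy rule has $p\ge\gamma\alpha/(2\ell_*^2)$.

## 4 Convergence Analysis

### 4.1 Speedup of the Greedy Rule

Let $\|s\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $s$ in magnitude. Define
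$$\ell_k=\max\{\langle s,v_2\rangle:\ s\perp v_1,\ \|s\|_{(k)}\le1\},\qquad L_k=\frac n{k\ell_k^2}.$$
Then $1\le\ell_k^2\le n/k$. By duality, $\ell_1=\min_\xi\|v_2+\xi v_1\|_1$. So $L_k$ measures how localized the slow direction is.

**Lemma 4.1.** *Let $s\perp v_1$ satisfy $\ell:=\langle s,v_2\rangle\ge1$ and $|\langle s,d\rangle|\le\|d\|_A$ for all $k$-sparse $d$. Let $\gamma\le\epsilon\le\epsilon_0$, a small absolute constant. Suppose a run of any rule converges to $v_1$ and eventually satisfies*
$$\alpha\ne0,\qquad F\le\epsilon\gamma\alpha^2,\qquad|\langle s,u\rangle|\le\epsilon|\alpha| .$$
*Then $S_+\le(2+O(\epsilon))\,n/(k\ell^2)$.*

The greedy rule enforces these conditions by itself.

**Theorem 4.2.** *Suppose $\kappa=n\gamma/(k\Delta)$ is below a small absolute constant. Every CPM run from a $\frac{k\Delta}{200n}$-aligned start near $v_1$ satisfies*
$$(1-O(\kappa))\,\frac{1+\tau}2\,L_k\ \le\ S_-\le S_+\ \le\ (1+O(\kappa))\,\frac2{1+\tau}\,L_k .$$
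*The implied constants are absolute. The lower bound does not need alignment.*

For the choice $k=n/20$ in [1], $\kappa=20\gamma/\Delta$ is independent of the dimension.

### 4.2 Speedup of the Best Rule

An arbitrary rule may neglect coordinates for arbitrarily long. The next lemma shows that it still cannot leave the slow direction.

**Lemma 4.3.** *For a generic family there are $\delta,C>0$ with the following property for all small $\gamma$. Every run of every rule from a $\delta$-aligned start near $v_1$ either has speedup zero, or eventually satisfies $\alpha\ne0$ and $F\le C\gamma^2\alpha^2$.*

Put $R^2=\max_j\sum_{i\ne j}a_{ij}^2$. We always have $R^2\le1$. If $A\succeq0$, then $A^2\preceq A$ gives $R^2\le\frac14$.

**Theorem 4.4.** *Let $k=1$ and consider a generic family as $\gamma\to0$.*

*(a) Every rule, from every $\delta$-aligned start near $v_1$, has $S_+\le S_*+o(1)$.*

*(b) For every $\varepsilon>0$, Algorithm 1 with suitable $N$ and phases has $S_-\ge(1-R^2/3)S_*-\varepsilon$ for all small $\gamma$ and all starts near $v_1$.*

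*For general $k$, part (a) holds with $2L_k/(1+\tau)$ in place of $S_*$.*

Together with Theorem 4.2, this shows that no rule beats CPM by a factor above $4+o(1)$. Near-optimality also determines how often each coordinate is updated, the statistic plotted in Figure 1(b) of [1].

**Proposition 4.5.** *In Theorem 4.4(a), suppose $S_-\ge(1-\varepsilon)S_*$ with $0<\varepsilon<1$. Let $f$ be a limit point of the empirical update frequencies. Then some $w'\in v_2+\mathbb Rv_1$ with $|w'|_*\le\ell_*/\sqrt{1-\varepsilon}+o(1)$ satisfies*
$$\sum_j\Big|f_j-\frac{b_j|w'_j|}{|w'|_*}\Big|\le4\sqrt\varepsilon+o(1).$$

**Corollary 4.6.** *Let $k=1$, and let $A\succeq0$ have Haar-distributed eigenvectors. Let $\gamma\to0$ and then $n\to\infty$, with the mean and variance of the eigenvalues tending to $\bar\lambda$ and $\sigma^2$. Up to errors that vanish in probability, the speedups from aligned starts satisfy*
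$$\Big(1-\frac{\sigma^2}3\Big)\frac\pi{1+\bar\lambda}\le S_{\rm best}\le\frac\pi{1+\bar\lambda},\qquad \frac{\pi(1+\bar\lambda)}4\le S_{\rm CPM}\le\frac\pi{1+\bar\lambda}.$$
*In particular, $S_{\rm best}\to\pi$ when $\operatorname{tr}A=o(n)$.*

## 5 A Matrix on Which the Greedy Rule Loses

The lower bound in Theorem 4.2 looks pessimistic. To attain it with $L_1\approx1$ and $\tau\approx0$, almost every residual must be nearly maximal at all times, although each update almost erases the residual it selects. Nevertheless this can happen.

**Theorem 5.1.** *For every $k\ge1$ and $\varepsilon>0$, there is a generic positive semidefinite family with $L_k\le1+\varepsilon$ such that, for all small $\gamma$:*

*(a) CPM converges with speedup less than $\frac12+\varepsilon$ from an open set of starts accumulating at $v_1$;*

*(b) a cyclic rule has speedup greater than $2-\varepsilon$ from every start near $v_1$.*

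*There is also a family with $L_k\le1+\varepsilon$ on which CPM has speedup greater than $2-\varepsilon$ from such an open set.*

The construction places the coordinates on a ring, around which many fronts of updates travel. About three quarters of the fronts move the iterate toward the solution, and the rest move it back. A local averaging kernel restores the residual behind each front.

Fronts of opposite sign lower each other's residuals. The effect is strong enough to make a backward step the greedy choice. We spread this interaction over many length scales, so that its operator norm is negligible. The device is related to the unboundedness of triangular truncation, which Oswald [8] used to study cyclic relaxation. The resulting dimension is very large.

## 6 Extension to Linear Systems

The coordinate-wise Jacobi method of [1] with $k=1$ is the Gauss–Southwell method. For a positive definite $M$ with unit diagonal, it updates the residual by $c\leftarrow c-c_jMe_j$, where $|c_j|$ is largest. Define the *rate* as the asymptotic decrease of the logarithm of the error norm per $n$ updates. For random selection, use the root-mean-square error.

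**Theorem 6.1.** *For every $\varepsilon>0$ there is such an $M$, with smallest eigenvalue $\gamma$, and an open cone of initial errors on which the rates are as follows, each within $\varepsilon\gamma$.*

| Gauss–Southwell | Uniformly random | Jacobi | Gauss–Seidel |
|---|---|---|---|
| $\gamma/2$ | $\gamma$ | $\gamma$ | at least $2\gamma$ |

The factor two against random selection cannot be exceeded for any $M$, provided the initial error has a component along the lowest eigenvector. Gauss–Southwell contracts the *squared* energy norm by $1-\gamma/n$ or better per step [2]. Random selection contracts the mean of that component by exactly $1-\gamma/n$.

## 7 Conclusion

When one slow direction limits the power method, the gain from coordinate selection is governed by the weighted $\ell_1$ size of that direction. Regular visits nearly achieve the best gain, and the greedy rule has worst-case ratio exactly four against it.

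These results are local and count coordinate updates rather than running time. We do not determine where CPM falls within the interval of Corollary 4.6, and we do not treat clusters of several slow eigenvalues.

## A Appendix

Near $v_1$, every step satisfies
$$E'\le E-\tfrac34\|d\|^2,\qquad|\alpha'-\alpha|\le2\|d\|,\qquad\|c\|^2\ge\Delta F/2. \tag{4}$$
The first two follow from (3) and (2). For the third, when $E\le\Delta/4$ we have $\|c\|\ge\|(H-EI)u\|\ge\frac34\|Hu\|$, and $\|Hu\|^2\ge\Delta F$.

### A.1 Proof of Lemma 4.1

Put $y=|\langle s,x\rangle|$ and $\Phi=2\log y-\frac12\log E$. The hypotheses give $y=(1+O(\epsilon))\ell|\alpha|$ and $E=(1+O(\epsilon))\gamma\alpha^2$. Hence $\Phi-\log\tan\theta$ stays bounded.

Let $z=(1+y)\|d\|_A/y$. By (3), $\|d\|_A^2\le2E$, so $z=O(\sqrt\gamma)\le\frac12$. Also
$$y'\ge\frac{y-\|d\|_A}{1+\|d\|_A}\ge y(1-z).$$
Using (3) and $\log(1-z)\ge-z-z^2$, we obtain for all late steps
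$$\Phi'-\Phi\ge-2z-2z^2+(1-O(\epsilon))\frac{\ell^2z^2}{2\gamma}\ge-(2+O(\epsilon))\frac\gamma{\ell^2}.$$
The last inequality minimizes over $z$. Sum over the steps and use $\log(\lambda_1/\lambda_2)\ge\gamma$. $\square$

### A.2 Proof of Theorem 4.2

*Lower bound.* Since $Hx\perp v_1$, the definition of $\ell_k$ gives $\gamma|\alpha|\le\ell_k\|Hx\|_{(k)}$. Also $F\le\|Hx\|^2/\Delta\le(\kappa/\gamma)\|Hx\|_{(k)}^2$. Therefore
$$\|Hx\|_{(k)}^2\ge\frac{\gamma E}{\ell_k^2+\kappa}.$$
A greedy step has $\|d\|\ge\|Hx\|_{(k)}-E$. By (3), as $E\to0$,
$$E'\le\Big(1-(1-o(1))\frac{(1+\tau)\gamma}{\ell_k^2+\kappa}\Big)E .$$
This proves convergence and the lower bound, since $\gamma\le\kappa$ and $\ell_k\ge1$.

*Upper bound.* Let $\mu=k\Delta/n=\gamma/\kappa$ and
$$G=F-512\kappa\gamma\alpha^2=E-(1+512\kappa)\gamma\alpha^2,$$
where we assume $512\kappa\le1$. By (4),
$$G'\le G-\tfrac34\|d\|^2+8\gamma|\alpha|\|d\|\le G-\tfrac12\|d\|^2+64\gamma^2\alpha^2 .$$
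Greedy selection gives $\|d\|^2\ge(k/n)\|c\|^2$, so $\frac14\|d\|^2\ge\mu F/8=\mu G/8+64\gamma^2\alpha^2$. Hence
$$G'\le(1-\mu/8)G-\tfrac14\|d\|^2 . \tag{5}$$

Suppose $G$ stayed nonnegative forever. Then (5) would give $\sum_t\|d^{(t)}\|\le32\sqrt{G^{(0)}}/\mu$. Since $G^{(0)}\le2\|u^{(0)}\|^2$, alignment and (4) would keep $|\alpha|\ge|\alpha^{(0)}|/2$. This contradicts convergence.

So $G$ becomes negative, and by (5) it stays negative. Let $s$ be $\sqrt{1+\tau}$ times a maximizer in the definition of $\ell_k$. Then $\|s\|^2\le2n/k$, and $G<0$ gives
$$|\langle s,u\rangle|\le\sqrt{2nF/(k\Delta)}\le32\kappa|\alpha|.$$
Apply Lemma 4.1 with $\epsilon=512\kappa$. $\square$

### A.3 Proof of Lemma 4.3

Here $C$ denotes constants depending only on the family, and $H_0=I-A_0$. The residual, as a homogeneous function of $x$, has derivative $-H$ at $v_1$. Thus each step has the form
$$c'=c-H_0d+r,\qquad\|r\|\le\epsilon\|d\|, \tag{6}$$
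where $\epsilon$ is as small as we wish for small $\gamma$ and $\theta$. By genericity, no nonzero vector of $\ker H_0=\operatorname{span}(v_1,v_2)$ vanishes at two coordinates. So $(H_0)_{JJ}\succ0$ whenever $|J|\le n-2$.

**Claim.** *Any finite stretch of steps supported in such a set $J$ satisfies $\sum\|d\|\le C\max\|d\|$.*

We use induction on $|J|$, as in work on products of projections [9, 10]. The empty case is trivial. Cut the stretch into consecutive minimal pieces that update all of $J$, followed by a remainder. The induction hypothesis covers the remainder, and each piece without its last step.

A piece with largest step $M$ therefore has $\sum\|d\|\le C M$. Each $j\in J$ has $|c_j|\le M$ when it is updated, so (6) gives $\|c_J\|\le CM$ throughout the piece. Put $V=c_J^T(H_0)_{JJ}^{-1}c_J$, so that $V\le CM^2$. Each step satisfies
$$V'\le V-\|d\|^2+C\epsilon\|d\|\|c_J\| .$$
Over the piece, $V$ drops by at least $M^2/2\ge V/C$. Hence the largest steps of successive pieces are bounded by a geometric sequence starting at $C$ times the first one. Summing proves the claim.

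Now cut the whole run into minimal blocks that update at least $n-1$ coordinates. Let $F,\alpha$ be the values at the start of a block, and let $M$ be its largest step so far. By the claim and (4), at every time $t$ in the block,
$$|\alpha^{(t)}-\alpha|\le CM,\qquad 0\le F^{(t)}\le F-\tfrac12M^2+C\gamma^2\alpha^2 . \tag{7}$$
In particular, $M\le C(\sqrt F+\gamma|\alpha|)$.

If the block ends, then $n-1$ coordinates of its initial residual are at most $CM$ in magnitude. So is the remaining one, because $c\perp x$ and $v_1$ has no zero entry. Then (4) gives $M^2\ge F/C$.

Consequently, if $z=F/\alpha^2$ and $\gamma$ are small enough, the next block starts with $z'\le(1-1/C)z+C\gamma^2$. For small $\delta$ this applies to every block. So eventually $z=O(\gamma^2)$ at block starts, and (7) extends the bound to all times. If some block never ends, (7) keeps $\alpha$ away from zero and the speedup is zero. $\square$

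### A.4 Periodic Rules

**Lemma A.1.** *Fix a family and a periodic rule $\Omega_1,\dots,\Omega_T$. Suppose it covers all coordinates, except possibly one at which $v_1$ is nonzero. Consider the limiting recursion $c\leftarrow c-H_0c_{\Omega_t}$ on $v_1^\perp$, which conserves $g=\langle c,v_2\rangle$.*

*For each $g\neq0$, all its orbits converge to one periodic orbit. Its initial point $c_0$ and steps $d_t$ satisfy*
$$\sum_td_t\in\ker H_0,\qquad\sum_t\|d_t\|_{A_0}^2=2\Big\langle c_0,\sum_td_t\Big\rangle . \tag{8}$$
*Put $S_0=\frac n{2kTg^2}\sum_t\|d_t\|_{A_0}^2$. As $\gamma\to0$:*

*(i) The periodic rule has $S_-\ge S_0-o(1)$ from every start near $v_1$.*

*(ii) Suppose each $\Omega_t$ is the unique greedy choice on the periodic orbit. Then CPM follows the periodic rule forever from an open set accumulating at $v_1$, with speedup $S_0+o(1)$.*

*Proof.* On $\{v_1,v_2\}^\perp$, each step lowers $c^TH_0^+c$ by at least $\|d\|^2$. If all steps of a period vanish, the covering assumption forces $c=0$. So the period map is a strict contraction on this subspace. On $v_1^\perp$ it therefore has a simple eigenvalue $1$, with all other eigenvalues strictly inside the unit disk. This gives the periodic orbit.

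Put $Z=\sum_td_t$. Periodicity gives $H_0Z=0$. Telescoping gives
$$\sum_t\big(2\|d_t\|^2-d_t^TH_0d_t\big)=2\langle c_0,Z\rangle-Z^TH_0Z,$$
which proves (8).

For small $\gamma$, the period map with $H$ in place of $H_0$ has a simple dominant eigenvalue $\Lambda$, whose eigenvector tends to $c_0$. Each step changes $\langle c,v_2\rangle$ by $-\gamma\langle d,v_2\rangle$. Since $\langle c_0,Z\rangle=g\langle v_2,Z\rangle$, (8) gives
$$\Lambda=1-(1+o(1))\,\gamma kTS_0/n .$$

Use the chart $x\propto v_1+e$ with $e\perp v_1$. The period map of (2) is smooth. Its derivative at $0$ is conjugate to the preceding linear map through $c=-He$. This proves (i).

For (ii), split $e=(e_1,e_2)$ along the dominant eigenvector and its invariant complement. In a suitable norm, for some $\Lambda'<\Lambda$,
$$e_1'=\Lambda e_1+O(\|e\|^2),\qquad\|e_2'\|\le\Lambda'\|e_2\|+O(\|e\|^2).$$
For each $\delta>0$, the open set $\{\|e_2\|<\delta e_1,\ e_1<\delta'\}$ is invariant if $\delta'$ is small enough. On it, $e\to0$ and $e_1'/e_1\to\Lambda$. For small $\gamma,\delta,\delta'$, the rescaled residuals throughout a period are close to the periodic orbit. They therefore have the same greedy choices. $\square$

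### A.5 Proof of Theorem 4.4

By linear programming duality there is $s\perp v_1$ with $|s_j|\le b_j$ and $\langle s,v_2\rangle=\ell_*$. Moreover $s_j=b_j\operatorname{sign}w_j$ whenever $w_j\ne0$.

*(a)* Apply Lemmas 4.3 and 4.1, with the vector $s$ belonging to $A_\gamma$ and with $\epsilon=O(\gamma)$. For general $k$, use the vector from Appendix A.2.

*(b)* We work with $A_0$ and let $N\to\infty$. The period has $T=\sum_jN_j=N\ell_*+O(1)$ steps. Define target steps, sawtooth functions of clock time $t$, and a comparison residual by
$$d_j^*=\frac{Nw_j}{N_j},\qquad y_j(t)=d_j^*\big(\operatorname{frac}(N_jt-\zeta_j)-\tfrac12\big),\qquad c^*(t)=\tfrac12s+H_0y(t).$$
Here $|d_j^*|\le1$. Between updates, $y$ has velocity $Nw\in\ker H_0$, so $c^*$ is constant. At an update of $j$, $c^*$ jumps by $-d_j^*H_0e_j$.

Just before that update, the mismatch is
$$f:=c_j^*-d_j^*=\tfrac12(s_j-b_j^2d_j^*)-\sum_{i\ne j}a_{ji}y_i .$$
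The first term is $O(1/N_j)$. The $y_i$ with $i\neq j$ are independent and centered, with variance at most $1/12$. So we can fix phases, with distinct update times, for which $\sum f^2\le R^2T/12+O(1)$ over one period.

Run the limiting recursion from $c^*(0)$, so that $g=\ell_*/2$. Write its steps as $d_j^*+\delta$ and its residual as $c^*-H_0z$, where $z$ accumulates the errors $\delta e_j$. Then $\delta=f-(H_0z)_j$, and the step changes $z^TH_0z$ by
$$2\delta(f-\delta)+(1-a_{jj})\delta^2=2\delta f-b_j^2\delta^2 .$$
Since $z^TH_0z$ starts at zero and stays nonnegative, Cauchy–Schwarz gives $\sum b_j^2\delta^2\le4\sum f^2$ over every initial segment. Averaging over periods shows that on the limiting periodic orbit,
$$\sum b_j^2\delta^2\le R^2T/3+O(1).$$

On that orbit, define $X,Y\in\mathbb R^T$ as follows. For a step that updates $j$, let $X$ record $b_j$ times the step and let $Y$ record $s_j/b_j$. Then
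$$\|Y\|^2=T-O(1),\qquad\|X-Y\|^2\le(R^2/3+o(1))T.$$
Because $c_0-s/2\perp\ker H_0$, identity (8) reads $\|X\|^2=\langle X,Y\rangle$. Hence
$$\|X\|^2=\|Y\|^2-\|X-Y\|^2\ge(1-R^2/3-o(1))T .$$
Lemma A.1(i) applies with $S_0=S_*\|X\|^2/T$. $\square$

### A.6 Proofs of Proposition 4.5 and Corollary 4.6

*Proposition 4.5.* By Lemma 4.3, eventually $u/\alpha=O(\gamma)$, so $q=d/(\gamma\alpha)$ is bounded. Let $P$ project onto $\{v_1,v_2\}^\perp$. For all late steps, (2) and (3) give
$$\frac{u'}{\alpha'}-\frac u\alpha=\gamma Pq+O(\gamma^2),\qquad\log\frac{\alpha'}\alpha=\gamma\langle q,v_2\rangle+O(\gamma^2),\qquad\log\frac{E'}E=-\gamma|q|_*^2+O(\gamma^2).$$
Take time averages, denoted by bars, along a subsequence on which they converge and the frequencies tend to $f$. Up to $O(\gamma)$,
$$\bar q=-rw',\qquad\overline{|q|_*^2}=2r=:M^2,$$
where $w'\in v_2+\mathbb Rv_1$ and $r\ge2(1-\varepsilon)/\ell_*^2-o(1)$. Omitting $o(1)$ terms,
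$$\sqrt{1-\varepsilon}\,M\le r\ell_*\le r|w'|_*\le\overline{|q|_*}\le M .$$
This bounds $|w'|_*$. It also shows that the mean of $(|q|_*-M)^2$ is at most $2\varepsilon M^2$.

Hence $f$ is within $\sqrt{2\varepsilon}$ of the vector $(b_j\overline{|q_j|}/M)_j$ in $\ell_1$. That vector is within $\varepsilon$ of $(b_j|\bar q_j|/M)_j$. Normalizing the latter costs at most another $\varepsilon$. $\square$

*Corollary 4.6.* The family is almost surely generic. By concentration on the sphere, $a_{jj}\to\bar\lambda$ and $(A^2)_{jj}\to\bar\lambda^2+\sigma^2$, uniformly in $j$. Thus $\tau\to\bar\lambda$ and $R^2\to\sigma^2$.

On a Haar-random plane, the law of large numbers and a finite net give $\|z\|_1=(1+o(1))\sqrt{2n/\pi}\,\|z\|$ uniformly. So $L_1\to\pi/2$ and $S_*\to\pi/(1+\bar\lambda)$. Apply Theorems 4.2 and 4.4. $\square$

### A.7 Proof of Theorem 5.1

We first construct $H_0$ on a ring of $n$ coordinates, and add the leading eigenvector at the end.

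**Step 1: fronts.** Let $\varphi$ be an odd, $n$-periodic function on $\mathbb Z+\frac12$. Define
$$(H_0)_{ij}=\varphi(i-j+\tfrac12)-\varphi(i-j-\tfrac12).$$
This is a symmetric circulant matrix with zero row sums and diagonal $h=2\varphi(\frac12)$. Its eigenvalue at frequency $\omega$ has modulus $2|\sin(\omega/2)|\,|\hat\varphi(\omega)|$. Put $q=1-h/2$.

Given signs $\sigma_a$ and half-integer fronts $f_a$, consider the residual
$$c_j=m+\sum_{a=1}^Q\sigma_a\varphi(j-f_a). \tag{9}$$
Its mean is $m$. Call $f_a+\frac12$ the *pending* coordinate of front $a$. A step of size $\sigma_a$ there preserves the form (9) and advances $f_a$ by one.

**Step 2: parameters.** Choose the following in order.

- A rational $\beta\in(\frac12,1)$ close to $\frac12$.
- An integer $W\ge4$ with $\bar q:=1-\frac12(1-1/W)^2<\beta$.
- An integer $Q$ such that $Q_\pm=(1\pm\beta)Q/2$ are integers and $\bar m:=\bar q(1+4/Q)/\beta<1$. Let $Q_+$ of the signs be positive and $Q_-$ negative.
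- A number $\eta>0$ with $576Q^4\eta\le2/W$ and $4Q\eta<1-\bar m$.
- An integer $J\ge64Q^2/\eta$. Put $P=2^{J+4}W$, $p_a=4^aP$ and $n=4^{Q+1}P$.

Let $T_L$ be the indicator of the half-integers in $(-2L,2L)$, convolved with the uniform distribution on $\{-L,\dots,L\}$. Define the bump
$$B=\frac1J\sum_{i=1}^JT_{2^iW}.$$
It is even and takes values in $[0,1]$. It equals $1$ on $(-2W,2W)$ and vanishes outside $(-P/4,P/4)$. For $0<|\omega|\le\pi$,
$$|\sin(\omega/2)\hat T_L(\omega)|=\Big|\sin(2L\omega)\frac{\sin((2L+1)\omega/2)}{(2L+1)\sin(\omega/2)}\Big|\le\min\Big(2L|\omega|,\frac\pi{2L|\omega|}\Big).$$
Summing two geometric series gives
$$|\sin(\omega/2)\hat B(\omega)|\le8/J . \tag{10}$$

**Step 3: the kernel.** Let $G(y)=(W-|y|)_+/W^2$ be the Fejér kernel, and let $\mu=1-1/W$. Set $\varphi=\varphi_1+\varphi_2+\varphi_3+\varphi_4$, with each term extended periodically.

The first two terms are
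$$\varphi_1(z)=\mu\operatorname{sign}(z)\sum_{y>|z|}G(y),\qquad\varphi_2(z)=\eta\Big(\frac12-\frac zn\Big)\quad(0<z<n).$$
The other two will vanish at $\pm\frac12$. So $h=\mu(1-1/W)+\eta(1-1/n)$ and $\frac12\le q\le\bar q$.

Put $m=q/\beta$ and $D=2q/(\beta Q)$. Then
$$m-DQ_-=q,\qquad m-DQ_+=-q,\qquad m+2D\le\bar m . \tag{11}$$
The third term is
$$\varphi_3(z)=\frac D2\sum_{a\ne b}(\sigma_b-\sigma_a)B(z-p_b+p_a).$$

The fourth is supported on the distinct points $p_b-p_a+x$ with $a\ne b$ and $|x|\le\frac32$. There it is defined by
$$(\varphi_2+\varphi_4)(p_b-p_a+x)=\eta\sigma_a\sigma_b\Big(\frac{a-b}Q-x\Big). \tag{12}$$
All four terms are odd, and $|\varphi_4|\le3\eta$.

**Step 4: the spectrum.** Fix a nonzero frequency $\omega$ and put $s=|\sin(\omega/2)|$. The contributions to the eigenvalue of $H_0$ are as follows.

- The first is $\mu(1-\hat G(\omega))$. It lies in $[2s^2/W,\mu]$, because $\hat G\ge0$ and $1-\hat G\ge4G(1)s^2$.
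- The second is exactly $\eta$.
- The third has modulus at most $16Q^2/J\le\eta/4$, by (10).
- The fourth has modulus at most $24Q^2\eta s\le\eta/4+576Q^4\eta s^2\le\eta/4+2s^2/W$.

The eigenvalue thus lies in $[\eta/2,\ \mu+26Q^2\eta]\subset(0,1)$. Hence $K=I-H_0$ is positive definite. Its top eigenvalue $1$ is simple, with constant eigenvector.

**Step 5: the greedy orbit.** Advance the fronts in the cyclic order $1,\dots,Q$. After $N_a$ advances, front $a$ is at $f_a=p_a+N_a+\frac12$. The numbers $\xi_a=N_a+a/Q$ are always $Q$ consecutive multiples of $1/Q$. The front with the smallest $\xi_a$ moves next.

*Pending coordinates.* Suppose $\xi_b$ has rank $i\in\{0,\dots,Q-1\}$ from below. Apply (12) with $x=N_b-N_a+\frac12$. The pending residual of front $b$ equals
$$m-D\,\#\{a:\sigma_a\ne\sigma_b\}+\sigma_b\frac h2+\eta\sigma_b\sum_{a\ne b}\big(\xi_a-\xi_b-\tfrac12\big).$$
The last sum is $-i$. By (11), the residual is therefore $\sigma_b(1-\eta i)$. So the next front has pending residual exactly $\sigma_b$, and all other pending residuals are smaller in magnitude.

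*Other coordinates.* The terms $\varphi_2,\varphi_4$ contribute at most $4Q\eta$ to (9).

The bumps in (9) are centered within distance one of the points $p_{a'}+p_b-p_a$, up to a common shift. If $a'=a$, this point is $p_b$. Otherwise it differs from every $p_i$ and determines both $a$ and the multiset $\{a',b\}$, because base-4 expansions with digits in $\{-1,0,1,2\}$ are unique. At most two bumps share such a point. Bumps at different points are disjoint, also modulo $n$.

Omitting $\varphi_2$ and $\varphi_4$, there are three cases for a non-pending coordinate $j$.

1. If $|j-f_b|<W$, the bumps centered at $p_b$ all equal $1$. The residual is $\sigma_b(q+\varphi_1(j-f_b))$, of modulus at most $1-\mu G(1)\le1-\frac1{2W}$.
2. Elsewhere in the bumps centered at $p_b$, the residual lies in $[-q,m]$ by (11).
3. Everywhere else, it lies within $2D$ of $m$.

By the choice of $\eta$, we have $|c_j|<1$ in all cases.

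Thus (9) is an exact orbit of the limiting recursion, with unique greedy choices and steps $\pm1$. It has period $Qn$ and covers the ring. Here $g^2=m^2n$ and $\|d\|_K^2=2q$. The formula for $S_0$ in Lemma A.1 gives
$$q/m^2=\beta^2/q\le2\beta^2 .$$

For comparison, take a single positive front with $m=q$. Its pending residual is $q+h/2=1$. This is a periodic orbit of the cyclic rule, and the formula gives $1/q>1/\beta$. As $\beta\downarrow\frac12$, the two values tend to $\frac12$ and $2$.

**Step 6: the family.** Let $J_k=\mathbf 1\mathbf 1^T/k$ be the $k\times k$ averaging matrix, and set
$$A_\gamma=[1]\oplus(1-\gamma)(K\otimes J_k).$$
Repeat each residual entry $k$ times and put zero in the new coordinate. Both orbits persist, with the $k$ copies updated together, and the greedy choices remain unique. The values of $S_0$ are multiplied by $L_k=1+1/(kn)$.

Conjugating by a generic orthogonal matrix close to $I$ makes the family generic. The periodic orbits belong to a simple eigenvalue, so they vary continuously and the strict choices survive. Lemma A.1 now proves (a) and (b).

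For the last assertion, take $\varphi(z)=\frac12-z/n$ on $(0,n)$, so that $K=\mathbf 1\mathbf 1^T/n$. The single-front orbit has residuals $1,1-1/n,\dots,1/n$. It is therefore greedy, and $1/q=2n/(n+1)$. Apply Step 6 with $n$ large. $\square$

### A.8 Proof of Theorem 6.1

Repeat Appendix A.7 with
$$\mu=\frac{1-\eta(1-1/n)}{1-1/W}\in\Big[1-\frac1W,\ \frac43\Big].$$
Then $h=1$ and $q=\frac12$. Step 4 places the nonzero eigenvalues of $H_0$ in $[\eta/2,\frac32]$, and Step 5 is unchanged.

The matrix $M=(1-\gamma)H_0+\gamma I$ has unit diagonal and smallest eigenvalue $\gamma$. Its residual recursion is the linear one in the proof of Lemma A.1. That proof gives Gauss–Southwell the rate $(2\beta^2+o(1))\gamma$ on an open cone. It gives Gauss–Seidel a rate of at least $(2-o(1))\gamma$.

On this cone the error $e$ has a nonzero component $\alpha$ along the constant eigenvector. For small $\gamma$, Jacobi therefore has rate $-\log(1-\gamma)$.

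For random selection, $\mathbb E\alpha'=(1-\gamma/n)\alpha$, so the rate is at most $(1+o(1))\gamma$. For the reverse bound, one step satisfies
$$\mathbb E\alpha'^2\le\Big(1-\frac{2\gamma}n\Big)\alpha^2+\frac{\|c\|^2}n,\qquad\mathbb E\,e'^TMe'=e^TMe-\frac{\|c\|^2}n .$$
Put $V=\alpha^2+2e^TMe$, so that $V\le(1+2\gamma)\alpha^2+4\|c\|^2/\eta$. For $\gamma\le\eta/8$,
$$\mathbb EV'\le V-\frac{2\gamma\alpha^2+\|c\|^2}n\le\Big(1-\frac{2\gamma}{(1+2\gamma)n}\Big)V .$$
Hence the root-mean-square rate is $(1+o(1))\gamma$. Choose $\beta$ close to $\frac12$, and then $\gamma$ small. $\square$
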